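# When Is Kernel Sliced Inverse Regression Unbiased?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel sliced inverse regression (KSIR) is a standard method of supervised nonlinear dimension reduction, in both batch and online form. It is known to return functions of the true indices in two extreme situations: when the features are elliptically distributed, and when the kernel is universal. The structured kernels used in high dimensions lie between these extremes, and their theory rests on an assumed linear design condition. In this article, we determine all kernels and designs for which KSIR is unbiased, under a mild regularity assumption. There are exactly three cases: the features are elliptical; the kernel approximates every function of the features; or the features are symmetric and the kernel approximates exactly their odd functions. It follows that the additive Gaussian kernel, nonlinear polynomial kernels and fixed dictionaries with more than $p+1$ features are biased for every design with a positive density on a domain of $\mathbb R^p$, $p\ge2$. For the additive Gaussian kernel, the bias occurs for almost every index. We also show that, with more than $p+1$ features, no linear correction of KSIR recovers the index in every single-index model.

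## 1 Introduction

Regression on many predictors is often preceded by a reduction of the predictors to a few summary variables. For a response $y$ and a predictor $x\in\mathbb R^p$, sufficient dimension reduction looks for a low-dimensional statistic $S(x)$ with $y\perp\!\!\!\perp x\mid S(x)$. The most basic requirement on a method is unbiasedness: given unlimited data, the variables it extracts should be functions of $S(x)$, whatever the link between $S(x)$ and $y$.

For linear $S$, Li [15] proved that sliced inverse regression is unbiased under a linear design condition. The indices are unknown, so this condition is needed for all of them. Hardin [11] and Eaton [8] showed that it then forces an elliptical distribution. Hall and Li [10] showed that it holds approximately for most directions in high dimensions. Non-elliptical designs can be treated by reweighting [6], by score functions [3], or by nonlinear estimating equations [14, 17].

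Wu [20] obtained KSIR by running sliced inverse regression in the feature space of a kernel. His analysis, like those of Yeh et al. [22] and Wu et al. [21], imposes the linear design condition on the features. Lee, Li and Chiaromonte [13] found that the condition is unnecessary when the kernel space is dense in $L^2$. Recent work sharpens the convergence rates of their generalized method [5]. For polynomial features that are nearly Gaussian, approximate results are available [19]. To our knowledge, no necessary and sufficient condition for unbiasedness has been given.

The question matters for streaming data. Cui, Zhao, Xu and Cheng [7] proposed an online KSIR based on a finite dictionary and analyzed it under the linear design condition. Their experiments, with up to a thousand predictors, use the additive Gaussian kernel. This kernel is neither linear nor universal. Such an intermediate kernel is attractive because it allows nonlinear indices without requiring a fully nonparametric fit in $p$ variables. Is there any intermediate kernel for which KSIR is valid?

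In this article, we answer this question by a complete classification (Theorem 1). Besides the elliptical and universal cases there is exactly one more, in which the kernel is universal for odd functions. Thus, as soon as an unbiased kernel leaves the elliptical case, it must approximate every odd function of each of its indices. For nonperiodic stationary kernels, the density assumption of [13] turns out to be necessary. We also prove that reweighting and score corrections do not extend to feature spaces of dimension above $p+1$ (Theorem 2).

The main difficulty is that unbiasedness is much weaker than the linear design condition. It allows arbitrary nonlinear regressions of one feature on another, so the characteristic function argument of [8] does not apply. We instead condition successively along a path of indices. This shows that the closed span of the features is stable under monotone rearrangement, and we then classify the spaces that arise.

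Section 2 reviews KSIR and defines unbiasedness. Section 3 states the main results, Section 4 applies them to common kernels, and Section 5 concludes. The proofs are in the Appendix.

## 2 KSIR and the Linear Design Condition

### 2.1 Review of Kernel Sliced Inverse Regression

Let $x$ take values in $\mathcal X\subseteq\mathbb R^p$ with law $P$. We regard functions on $\mathcal X$ as random variables. Let $k$ be a continuous positive semidefinite kernel with $\mathbb E\,k(x,x)<\infty$. Denote its reproducing kernel Hilbert space by $\mathcal H$, its feature map by $\phi(x)=k(x,\cdot)$, and the centered feature vector by $Z=\phi(x)-\mathbb E\phi(x)$. The model is

$$y\perp\!\!\!\perp x\mid S(x),\qquad S=(f_1,\dots,f_d),\quad f_j\in\mathcal H. \tag{1}$$

The usual theory assumes the following.

**Condition 1.** For every $g\in\mathcal H$, $\mathbb E[g\mid S]$ is an affine function of $S$.

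Divide the range of $y$ into slices $I_1,\dots,I_H$ with probabilities $\pi_h>0$, and put $m_h(x)=\Pr(y\in I_h\mid x)$. Let $\Sigma$ be the covariance operator of $\phi(x)$, and $\Gamma$ that of its slice means. KSIR solves $\Gamma\beta=\lambda\Sigma\beta$ with $\lambda>0$, that is,

$$\lambda\operatorname{cov}(g,\beta)=\sum_{h=1}^H\pi_h^{-1}\operatorname{cov}(g,m_h)\operatorname{cov}(\beta,m_h)\qquad\text{for all }g\in\mathcal H. \tag{2}$$

Let $V$ be the closure of $\mathcal H+\mathbb R$ in $L^2=L^2(P)$, and let $\Pi$ be the orthogonal projection onto $V$. By (2), every solution lies in

$$\mathcal K=\operatorname{span}(1,\Pi m_1,\dots,\Pi m_H).$$

Conversely, on the centered part of $V$, (2) is the eigenproblem of $\sum_h\pi_h^{-1}(\Pi m_h-\pi_h)\otimes(\Pi m_h-\pi_h)$. Its solutions, together with the constants, span $\mathcal K$. So $\mathcal K$ is the population target of KSIR, whether it is computed in batch or online. With two slices, there is at most one direction.

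### 2.2 Unbiasedness

**Definition 1.** KSIR is *unbiased for a model* (1) and a slicing if every element of $\mathcal K$ is almost surely a measurable function of $S$. It is *unbiased* for $(k,P)$ if this holds for every $d$, every model (1) and every slicing. Otherwise it is *biased*.

We do not require the output to be linear in $S$, or to determine $S$. This makes the necessity part of our result stronger. We will see that unbiasedness is equivalent to

$$\mathbb E[v\mid f]\in V\qquad\text{for all }v\in V,\ f\in\mathcal H. \tag{3}$$

## 3 Classification of Unbiased Kernels

### 3.1 The Rearrangement Property

We use the following regularity assumption.

**Assumption 1.**

1. $\mathcal X$ is open and connected, and $P$ has a density that is positive almost everywhere on $\mathcal X$.
2. There are locally Lipschitz functions $e_1,e_2,\ldots\in\mathcal H$ with dense span such that, at almost every point, some $\nabla e_n$ is nonzero.
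3. No line in $\mathcal H$ contains $\phi(x)$ with positive probability.

**Remark 1.** Given part 1, parts 2 and 3 hold whenever $\dim V\ge3$ and real-analytic functions are dense in $\mathcal H$. The reason is that a nonzero analytic function vanishes only on a null set. This covers polynomial kernels and all continuous stationary kernels, including rough ones, since band-limited functions are dense in the latter spaces. The kernel need not be bounded.

A random variable is *diffuse* if its law has no atom. Write $F_v$ and $Q_v$ for the distribution and quantile functions of $v$. For diffuse $v$, the *rank* $R_v=F_v(v)$ is uniform on $(0,1)$. Define

$$\mathcal R=\{R_v:v\in V\text{ diffuse}\},\qquad A=\{a\in L^2(0,1):a(U)\in V\text{ for all }U\in\mathcal R\}.$$

**Lemma 1.** Under Assumption 1 and (3), $Q_v\in A$ for every $v\in V$. Moreover, $\mathcal R$ is closed and connected for convergence in probability.

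In words, a diffuse element of $V$ can be transformed monotonically to have the law of any other element, and the result stays in $V$.

Call $a\in L^2(0,1)$ *odd* if $a(1-r)=-a(r)$ and *even* if $a(1-r)=a(r)$. Call $Z$ *elliptical* if $(f-\mathbb Ef)/\sqrt{\operatorname{var}f}$ has the same law for all nonconstant $f\in\mathcal H$.

**Lemma 2.** Under Assumption 1 and (3), suppose that $Z$ is not elliptical. Then $A$ is either $L^2(0,1)$ or the sum of the constants and the odd functions.

### 3.2 The Classification Theorem

**Theorem 1.** Under Assumption 1, the following are equivalent.

(a) KSIR is unbiased for $(k,P)$.

(b) KSIR is unbiased for every model $y=f(x)+\varepsilon$, with $f\in\mathcal H$ and independent $\varepsilon\sim N(0,1)$, and every pair of slices $(-\infty,q]$, $(q,\infty)$.

(c) Property (3) holds.

(d) One of the following holds.

- **(E)** $Z$ is elliptical.
- **(U)** $V$ consists of all square-integrable functions of $Z$.
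- **(O)** $Z$ and $-Z$ have the same law, and $V$ consists of all square-integrable variables $c+G(Z)$ with $c\in\mathbb R$ and $G(-z)=-G(z)$.

**Remark 2.** The sufficiency of (E) and (U) is known [15, 13]. Case (O) and the completeness of the list are the new statements. Case (O) occurs for
$$k(x,z)=e^{-|x-z|^2}-e^{-|x+z|^2}$$
and any positive density on $\mathbb R^p$ that is symmetric about the origin.

**Remark 3.** Some regularity is needed. Let $x$ be uniform on the vertices of a regular pentagon and let $k$ be linear. A nonconstant index either separates the vertices or has the orbits of a reflection as its level sets. In both cases (3) holds, yet (E), (U) and (O) all fail.

**Remark 4.** The variable $\Pi\,\mathbb E[y\mid x]$ is also the population least squares fit over the kernel space. Theorem 1 therefore identifies all regular spaces over which least squares returns a function of the index under an arbitrary link. For squared loss, this is a converse to the link violation results of Brillinger [4] and Li and Duan [16].

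### 3.3 Linear Corrections of KSIR

One might hope to repair KSIR by replacing $\Pi$ with another bounded linear operator $T$ on $L^2$, chosen with full knowledge of the design. This includes ridge regularization and reweighting with weights bounded above and below. It also includes every score-type method $Tm=\langle\mathbb E[m\,s(x)],\phi(\cdot)\rangle$ with square-integrable $s:\mathcal X\to\mathcal H$. Let $\Phi$ be the standard normal distribution function, so that $\Phi(q-f)$ is the slice probability in Theorem 1(b).

**Theorem 2.** Suppose Assumption 1 holds and $\dim V\ge p+3$. Let $T$ be a bounded linear operator on $L^2$ such that
$$T\,\Phi(q-f)\in\operatorname{span}(1,f)\qquad\text{for all }f\in\mathcal H,\ q\in\mathbb R.$$
Then $T$ maps every square-integrable function of $Z$ to a constant.

**Remark 5.** If Condition 1 holds for every single-index model, as it does in case (E), then $T=\Pi$ satisfies the hypothesis. Since $\Pi f=f$, this is possible only when $\dim V\le p+2$, that is, with at most $p+1$ nonconstant features. The bound is attained when $\phi$ is the inverse stereographic projection onto the sphere in $\mathbb R^{p+1}$ and $\phi(x)$ is uniform.

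## 4 Applications to Common Kernels

### 4.1 Finite Dictionaries and Stationary Kernels

**Corollary 1.** Let $P$ satisfy part 1 of Assumption 1.

1. If Assumption 1 holds and $p+3\le\dim V<\infty$, KSIR is biased. In particular, it is biased for $(1+x^\top z)^j$ whenever $j\ge2$ and $p\ge2$.
2. Let $k(x,z)=\kappa(x-z)$ be a continuous stationary kernel on $\mathbb R^p$ with $\kappa(z)<\kappa(0)$ for $z\ne0$. Then KSIR is unbiased if and only if $V=L^2$.
3. For $p\ge2$, KSIR is biased for the additive Gaussian kernel $k(x,z)=\sum_{j=1}^p\exp\{-(x_j-z_j)^2/(2\sigma^2)\}$.

Part 1 applies to the span of a fixed dictionary of an analytic kernel, once it contains $p+2$ functions that are linearly independent modulo constants. For a universal kernel, this bias disappears as the dictionary span becomes dense. Part 3 shows that for the additive Gaussian kernel it does not.

### 4.2 The Additive Gaussian Kernel

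For this kernel, bias is the typical behavior.

**Corollary 2.** Let $k$ be the additive Gaussian kernel, $p\ge2$, and let $P$ have a continuous positive density on a connected open set. There is a nonzero continuous polynomial $\mathfrak p$ on $\mathcal H$ with the following property. Whenever $\mathfrak p(f)\ne0$, two-slice KSIR is biased for $y=f(x)+\varepsilon$ at every cut point outside a discrete set. The zero set of $\mathfrak p$ is nowhere dense, and is null for every Gaussian measure on $\mathcal H$ with full support.

An explicit example shows the mechanism. Let $x\sim N(0,I_p)$, so that $V$ consists of all square-integrable additive functions. Take the index $x_1+x_2\in V$, the response $y=x_1+x_2+\varepsilon$, and the cut point $0$. Then
$$\Pi m_1=\Phi(-x_1/\sqrt2)+\Phi(-x_2/\sqrt2)-\tfrac12,$$
which is not a function of $x_1+x_2$. This error is the same for every $p\ge2$, while linear sliced inverse regression is exact here.

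## 5 Conclusions

We have classified the kernels and designs for which KSIR is unbiased. With more than $p+1$ features, the kernel must approximate all functions of its features, or all odd functions under a symmetric design. The obstruction lies in the population target, so more data or a more accurate online solver cannot remove it.

Our results concern exact unbiasedness and do not bound the size of the bias. The bias may be small for particular indices, as in [10, 19], which is compatible with good empirical performance. For exact recovery with structured kernels, Theorem 2 points toward methods that are nonlinear in the slice probabilities, such as the estimating equations of [14, 17].

## Appendix A

### A.1 Preliminaries

Let $x'$ be an independent copy of $x$, let $\Delta v=v(x')-v(x)$, and let $\Pr'$ denote probability over $x'$ alone. Write $L^2(f)$ for the square-integrable functions of $f$. Events are identified up to null sets. We use these standard facts.

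- **(F1)** $\|Q_v-Q_w\|_2\le\|v-w\|_2$ and $\|Q_v-Q_w\|_1=\int|F_v-F_w|\le\|v-w\|_1$. For diffuse $v$, $v=Q_v(R_v)$ almost surely.
- **(F2)** If $v_n\to v$ in probability and all are diffuse, then $R_{v_n}\to R_v$ in probability, since $F_{v_n}\to F_v$ uniformly.
- **(F3)** If $U_n,U_n'$ are uniform and $U_n-U_n'\to0$ in probability, then $\|a(U_n)-a(U_n')\|_2\to0$ for all $a\in L^2(0,1)$. To see this, approximate $a$ by continuous functions on $[0,1]$.
- **(F4)** A locally Lipschitz function with almost everywhere nonzero gradient maps absolutely continuous laws to absolutely continuous laws. This follows from the coarea formula [9].
- **(F5)** Call a function on an open interval *regular* if it is locally absolutely continuous with almost everywhere positive derivative. The inverse of a regular function is regular, by Zarecki's criterion [18].

**Lemma A1.** For $v_1,v_2,\ldots\in V$, there is a series $v=\sum c_nv_n\in V$, absolutely convergent almost surely, such that for almost every $(x,x')$, $\Delta v=0$ implies $\Delta v_n=0$ for all $n$. Also, if $v$ or $w$ is diffuse, then $v+\epsilon w$ is diffuse for all but countably many $\epsilon$.

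*Proof.* Take $c_n=2^{-n}\xi_n/(1+\|v_n\|_2)$ with independent uniform $\xi_n$. For a fixed pair with some $\Delta v_n\ne0$, the event $\Delta v=0$ has $\xi$-probability zero. Fubini's theorem gives the first claim. For the second, the events $\{\Delta v+\epsilon\Delta w=0\}$ are almost surely disjoint for distinct $\epsilon$. ∎

**Lemma A2.** Under Assumption 1, there are $f_0\in\mathcal H$ and a dense set $\mathcal G=-\mathcal G\subset\mathcal H$ such that each $g\in\mathcal G$ has these properties.

1. $Q_g$ is regular.
2. Every $f_t=(1-t)f_0+tg$, $0\le t\le1$, is diffuse. Writing $R_t=R_{f_t}$, there is $w\in L^1(dt\otimes P)$ such that, almost surely, $R_t-R_s=\int_s^tw_r\,dr$ for all $s\le t$.

*Proof.* Exhaust $\mathcal X$ by compact sets $K_n$. Choose $c_n>0$ with $\sum c_n(\|e_n\|_{\mathcal H}+\operatorname{Lip}(e_n;K_n))<\infty$. Let $\gamma$ be the law of $f=\sum c_n\xi_ne_n$ with independent standard normal $\xi_n$. It is symmetric and has full support in $\mathcal H$. Almost surely $f$ is locally Lipschitz, and it can be differentiated termwise wherever all $e_n$ are differentiable.

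For almost every $x'$, there is an $l$ such that the sequence $(\partial_le_n(x'))_n$ is nonzero. The $z\in\mathcal H$ for which $(\langle e_n,z\rangle)_n$ is a multiple of this sequence form a space of dimension at most one. By part 3 of Assumption 1, $(\Delta e_n)_n$ is therefore not such a multiple, for almost every $x$. So $(\Delta f,\partial_lf(x'))$ is a nondegenerate Gaussian vector under $\gamma$.

By Fubini's theorem, for $\gamma\otimes\gamma$-almost every $(f_0,g)$, the gradients of $g$ and $f_0-g$ are nonzero almost everywhere, and
$$\Delta f_0\,\nabla g(x')-\Delta g\,\nabla f_0(x')\ne0\quad\text{for almost every }(x,x'). \tag{4}$$
Fix an $f_0$ for which this holds for $\gamma$-almost every $g$. Let $\mathcal G$ be the set of $g$ such that it holds for both $g$ and $-g$. This set has full measure, so it is dense.

For part 1, $g$ has a density by (F4). Let $N$ be the subset of the interval $g(\mathcal X)$ where this density vanishes, and let $\psi(s)=\int_0^s1_N$. The locally Lipschitz function $\psi(g)$ has gradient $1_N(g)\nabla g=0$ almost everywhere. It is constant because $\mathcal X$ is connected, so $N$ is null. Thus $F_g$ is regular on the interior of $g(\mathcal X)$, and (F5) applies.

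For part 2, put $B=\Delta f_0-\Delta g$, which is nonzero almost everywhere by (F4), and $\tau=\Delta f_0/B$. The gradient of $\tau$ in $x'$ is the left side of (4) divided by $B^2$. By (F4), $\tau(x,\cdot)$ has a density for almost every $x$. Since $\Delta f_t=B(\tau-t)$, each $f_t$ is diffuse, and
$$R_t(x)={\Pr}'(B>0,\ \tau\le t)+{\Pr}'(B<0,\ \tau\ge t).$$
This is absolutely continuous in $t$, with total variation at most one. ∎

The next lemma is a one-dimensional form of a principle from optimal transport [2]: to first order, a perturbation moves a law only through its conditional mean.

**Lemma A3.** If $v$ has a density, $u\in L^1$ and $\mathbb E[u\mid v]=0$, then $\int|F_v-F_{v+\epsilon u}|=o(\epsilon)$ as $\epsilon\downarrow0$.

*Proof.* For any $u\in L^1$, let $D_\epsilon u=(F_v-F_{v+\epsilon u})/\epsilon$, and let $Du$ be the density of the signed measure $\mathbb E[u;\,v\in\cdot\,]$. Both maps are 1-Lipschitz from $L^1(P)$ to $L^1(\mathbb R)$. Suppose $u=\sum c_j1_{B_j}$ for a finite partition $(B_j)$, and let $\rho_j$ be the density of $\Pr(B_j,\,v\in\cdot\,)$. Then
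$$D_\epsilon u(s)=\sum_j\epsilon^{-1}\int_{s-\epsilon c_j}^s\rho_j,$$
which converges in $L^1(\mathbb R)$ to $\sum c_j\rho_j=Du$. By approximation, $D_\epsilon u\to Du$ for all $u\in L^1$. Finally, $Du=0$ when $\mathbb E[u\mid v]=0$. ∎

### A.2 Proof of Lemma 1

We transport functions along a path by successive projections, a device familiar from adiabatic perturbation theory [12]. The point here is that, in rank coordinates, the transport is the identity.

Fix $g\in\mathcal G$ and its path from Lemma A2. Define isometries $J_t:L^2(0,1)\to L^2$ by $J_ta=a(R_t)$, so that $J_tJ_t^*=\mathbb E[\,\cdot\mid f_t]$. Let $A_t=\{a:J_ta\in V\}$, a closed subspace. By (3),
$$J_t^*J_s\,A_s\subseteq A_t\qquad\text{for all }s,t. \tag{5}$$

Each $R_t$ is uniform. Hence, for every integer $j\ge0$ and all $s\le t$,
$$0=\mathbb ER_t^{j+1}-\mathbb ER_s^{j+1}=(j+1)\int_s^t\mathbb E[R_r^jw_r]\,dr.$$
It follows that $\mathbb E[w_t\mid R_t]=0$ for almost every $t$. Call such times *good*. Let $\iota(r)=r$. Since $(J_t^*J_s\iota-\iota)(R_t)=\mathbb E[R_s-R_t\mid R_t]$, we have
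$$\|J_t^*J_s\iota-\iota\|_1\le\int_s^t\|w_r-w_t\|_1\,dr\qquad\text{for good }t>s. \tag{6}$$
For arbitrary $t>s$, the left side is at most $\int_s^t\|w_r\|_1\,dr$.

Fix $s<t$. Partition $[s,t]$ as $s=t_0<\dots<t_N=t$, using the interior points of the grid $(\vartheta+\mathbb Z)/n$. For almost every $\vartheta\in(0,1)$ these points are good. Extend $w$ by zero outside $[0,1]$. Sum (6) over all cells but the last, and average over $\vartheta$. The result is at most
$$n\int_0^{1/n}\!\int_s^t\|w_{r-\eta}-w_r\|_1\,dr\,d\eta,$$
which tends to zero by continuity of translation in $L^1$. The contribution of the last cell also tends to zero. Each $J_{t_i}^*J_{t_{i-1}}$ is an $L^1$ contraction. By telescoping, suitable choices of $\vartheta$ give products
$$M_n=(J_{t_N}^*J_{t_{N-1}})\cdots(J_{t_1}^*J_{t_0})\qquad\text{with}\qquad\|M_n\iota-\iota\|_1\to0.$$

Let $U_n,U_n'$ be the first and last states of a Markov chain whose consecutive pairs have the laws of $(R_{t_{i-1}},R_{t_i})$. Both are uniform, and $(M_na)(U_n')=\mathbb E[a(U_n)\mid U_n']$. Therefore
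$$\mathbb E(U_n-U_n')^2=2\int_0^1\iota\,(\iota-M_n\iota)\to0.$$
By (F3),
$$M_na\to a\qquad\text{for every }a\in L^2(0,1). \tag{7}$$
Now (5) gives $A_s\subseteq A_t$. The adjoints $M_n^*$ map $A_t$ into $A_s$ and converge weakly to the identity, so $A_s=A_t$.

All the paths start at $f_0$, so they share one space $A_0$. It contains the constants and every $Q_g$ with $g\in\mathcal G$. Since $\mathcal G+\mathbb R$ is dense in $V$, (F1) gives $Q_v\in A_0$ for all $v\in V$.

Let $\mathcal R_0$ be the closure in probability of the ranks on all these paths. It is connected, consists of uniform variables, and contains $\mathcal R$ by (F2). By (F3), $a(U)\in V$ for all $a\in A_0$ and $U\in\mathcal R_0$. In particular, each $U\in\mathcal R_0$ is the rank of $Q_g(U)\in V$. Hence $\mathcal R_0=\mathcal R$ and $A_0=A$. ∎

### A.3 Proof of Lemma 2

If $U=R_v\in\mathcal R$, then $1-U=R_{-v}\in\mathcal R$. So $A$ is invariant under the reflection $r\mapsto1-r$.

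**Step 1: $V$ contains a nonconstant variable with an atom.**

First, there is $U\in\mathcal R$ for which
$$W=\{u\in V:\mathbb E[u\mid U]=0\}$$
is nonzero. Otherwise, by (3), every element of $V$ is a function of each $f_t$ on each path. All $f_t$ then generate the same $\sigma$-field, and every product $M_n$ over $[0,1]$ equals $J_1^*J_0$. By (7), $J_1^*J_0$ is the identity, so $R_g=R_{f_0}$ for all $g\in\mathcal G$. This is impossible for both $g$ and $-g$.

Since $Z$ is not elliptical and $\mathcal G$ is dense, there are $f,g\in\mathcal G$ with different standardized laws. The function $Q=Q_f+Q_g\in A$ is regular. The ratio $\theta=Q_f'/Q'$ lies in $(0,1)$. It is not almost everywhere constant, since otherwise $Q_f$ would be an increasing affine function of $Q_g$.

By (F5), $v=Q(U)\in V$ has a density. The function $h=Q_f\circ Q^{-1}$ is 1-Lipschitz. Almost surely it is differentiable at $v$, with $h'(v)=\theta(U)$.

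Take $u\in W$, and let $\epsilon\downarrow0$ along values for which $v+\epsilon u$ is diffuse. Put $U_\epsilon=R_{v+\epsilon u}$ and $v_\epsilon=Q(U_\epsilon)$. By (F1) and Lemma A3,
$$\|v_\epsilon-v-\epsilon u\|_1=o(\epsilon),\qquad\|v_\epsilon-v\|_2\le2\epsilon\|u\|_2.$$
Consequently the variables
$$\frac{Q_f(U_\epsilon)-Q_f(U)}{\epsilon}=\frac{h(v_\epsilon)-h(v)}{\epsilon}$$
are bounded in $L^2$ and converge in probability to $\theta(U)u$. They therefore converge weakly. They belong to $V$ by Lemma 1, so $\theta(U)u\in V$, and hence $\theta(U)u\in W$.

The closed space $W$ is thus invariant under multiplication by polynomials in $\theta(U)$. By bounded approximation, it is invariant under multiplication by $1_B$, where $B=\{\theta(U)\le c\}$. Choose $c$ with $0<\Pr(B)<1$, and a nonzero $u\in W$. One of $u1_B$ and $u1_{B^c}$ is nonzero. It has mean zero and an atom at zero, as required.

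**Step 2: $V$ contains a variable that is neither diffuse nor discrete.**

Suppose not. The variable $z$ from Step 1 is then discrete. Its quantile function $a=Q_z\in A$ is constant on some open interval $I$.

Fix a path and $t_0\in[0,1]$. Almost surely $t\mapsto R_t$ is continuous. So there is an interval $N$, relatively open and containing $t_0$, such that
$$K=\{R_t\in I\text{ for all rational }t\in N\}$$
has positive probability. Apply Lemma A1 to the variables $a(R_t)$, $t\in N\cap\mathbb Q$. The resulting $v\in V$ is constant on $K$, and hence is discrete.

On each level set of $v$ with positive probability, every $a(R_t)$ with rational $t\in N$ is almost surely constant. By (F3), the same holds for all $t\in N$, and the constant is continuous in $t$. It is always one of the countably many atoms of $z$, so it does not depend on $t$.

Thus $t\mapsto a(R_t)$ is locally constant, hence constant, on every path. This gives
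$$a(R_g)=a(R_{f_0})=a(R_{-g})=a(1-R_g).$$
An even monotone function is constant, which contradicts the choice of $z$.

**Step 3: an atomless $\sigma$-field of supports.**

Fix $g\in\mathcal G$ and put $Q_*=Q_g+Q_{-g}\in A$. This function is odd and strictly increasing. For $v\in V$ and $U\in\mathcal R$, define the rank of $v$ with ties broken by $U$:
$$L(v,U)={\Pr}'(\Delta v<0)+{\Pr}'(\Delta v=0,\ \Delta U\le0).$$
It is the limit of the ranks of $v+\epsilon Q_*(U)$ as $\epsilon\downarrow0$. By Lemmas A1 and 1, $L(v,U)\in\mathcal R$.

Call an event $B$ *clean* if some $v\in V$ vanishes off $B$ and satisfies $\Pr(B,\,v=c)=0$ for every $c$. Call $v$ a *witness* of $B$.

For any $v\in V$, the event $\operatorname{At}(v)$ that $v$ equals one of its atoms is clean. Indeed, consider
$$Q_*(L(v,U))-Q_*(L(v,1-U))\in V.$$
It vanishes off $\operatorname{At}(v)$. On an atom $\{v=c\}$, the two ranks have constant sum $\Pr(v<c)+\Pr(v\le c)$. There the difference is a strictly increasing function of the uniform variable $L(v,U)$, so it takes each value with probability zero.

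If $v$ witnesses $B$, then $\operatorname{At}(v)=B^c$. So complements of clean events are clean. If $v_n$ witnesses $B_n$, then $\Delta v_n\ne0$ for almost every pair with $x\in B_n$. The series of Lemma A1 therefore witnesses $\bigcup B_n$. The clean events form a $\sigma$-field, which is nontrivial by Step 2.

We claim that this $\sigma$-field has no atom. It suffices to split a clean $B$ with $0<\Pr(B)<1$. Choose witnesses $v$ of $B$ and $\tilde v$ of $B^c$. After changing signs, assume that both are positive with positive probability. Put
$$I=\big(\Pr(\tilde v<0),\ 1-\Pr(\tilde v>0)\big).$$
For every $U\in\mathcal R$, the event $\{U\in I\}=\operatorname{At}(Q_{\tilde v}(U))$ is clean. By (F3), the function $U\mapsto\Pr(B,\,U\in I)$ is continuous on $\mathcal R$.

Fix $U_0\in\mathcal R$. At $U=L(\tilde v,U_0)$, this function equals $\Pr(B)$. At $U=L(v,U_0)$ it is smaller, because values of $U$ near $1$ occur on $B$ and lie outside $I$. Since $\mathcal R$ is connected, the function takes a value strictly between $0$ and $\Pr(B)$. This splits $B$.

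**Step 4: $A$ contains all odd functions.**

By Step 3, for each $n$ there is a partition into $n$ clean events of probability $1/n$. Let $v_j$ be the sum of the first $j$ witnesses. Its only possible atom is zero. The numbers
$$\mu_j=\max\{\Pr(v_j<0),\Pr(v_j>0)\}$$
increase from $\mu_0=0$ to $\mu_n\ge1/2$, in steps of at most $1/n$. As $n$ varies, the values $\mu=\mu_j<1/2$ are dense in $[0,1/2]$.

For such a value, $a=Q_{v_j}+Q_{-v_j}\in A$ is constant on $(\mu,1-\mu)$ and strictly increasing elsewhere. For $U\in\mathcal R$, the rank $\tilde U=L(a(U),1-U)$ equals $1-U$ when $\mu<U<1-\mu$, and equals $U$ otherwise. Hence
$$2Q_*(U)\,1\{\mu<U<1-\mu\}=Q_*(U)-Q_*(\tilde U)\in V.$$
So $Q_*1_{(\mu,1-\mu)}\in A$ for a dense set of $\mu$. If an odd function $b$ is orthogonal to all of these, then $\int_\mu^{1/2}bQ_*=0$ for every $\mu$, and so $b=0$. Therefore $A$ contains every odd function.

**Step 5: if $A$ contains a nonconstant even function $e$, then $A=L^2(0,1)$.**

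Let $b\perp A$. By Step 4, $b$ is even, and it has mean zero. Take distinct $r,s\in(0,1/2)$ and a small $\eta>0$. Let $\psi$ exchange $(r,r+\eta)$ and $(s,s+\eta)$ by translation, do the same for their mirror images, and fix all other points.

The map $\psi$ preserves measure and $\psi-1/2$ is odd, so $\psi\in A$. For $U\in\mathcal R$, the variable $\psi(U)\in V$ is uniform. It is its own rank, so it lies in $\mathcal R$. Hence $e\circ\psi\in A$, and
$$0=\int_0^1b\,(e-e\circ\psi)=2\int_0^\eta\big(b(r+u)-b(s+u)\big)\big(e(r+u)-e(s+u)\big)\,du.$$
Divide by $\eta$ and let $\eta\to0$. We obtain $(b(r)-b(s))(e(r)-e(s))=0$ for all common $L^2$-Lebesgue points $r,s$ of $b$ and $e$.

Choose such points with $e(r)\ne e(s)$, so that $b(r)=b(s)$. At any other such point, $e$ differs from at least one of $e(r)$ and $e(s)$, so $b$ takes the same value there. Thus $b$ is constant, and hence zero.

Since $A$ is reflection invariant, it is the sum of its odd and even parts. Steps 4 and 5 complete the proof. ∎

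### A.4 Proof of Theorem 1

The implication (a)⇒(b) is immediate.

**(b)⇒(c).** The variables $\Phi(q-f)$, $q\in\mathbb R$, have dense span in $L^2(f)$. Indeed, if $u\in L^2(f)$ is orthogonal to them, the signed measure $\mathbb E[u;\,f\in\cdot\,]$ has zero convolution with the normal law. Taking Fourier transforms gives $u=0$. By (b), $\Pi$ therefore maps $L^2(f)$ into itself. Being self-adjoint, it commutes with $\mathbb E[\,\cdot\mid f]$, which gives (3).

**(c)⇒(d).** Suppose (E) fails, and apply Lemma 2. By uniqueness of Fourier transforms on the separable space $\mathcal H$, the variables $\cos\langle f,Z\rangle$ and $\sin\langle f,Z\rangle$, $f\in\mathcal H$, have dense span in $L^2(Z)$.

If $A=L^2(0,1)$, these variables lie in $V$ for $f\in\mathcal G$, because they are functions of $R_f$. By density they lie in $V$ for all $f$. This is (U).

Otherwise, Lemma 1 shows that $Q_f-\mathbb Ef$ is odd for every $f\in\mathcal H$. Every $\langle f,Z\rangle$ is then symmetric, and so is $Z$. For $f\in\mathcal G$, $\sin\langle f,Z\rangle$ is an odd function of $R_f$ and so lies in $V$. By density this holds for all $f$. The cosines are orthogonal to the odd functions of $Z$, so the sines have dense span among those functions. Conversely, the constants plus the odd functions of $Z$ form a closed space containing $\mathcal H$. This is (O).

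**(d)⇒(a).** Put $\bar S=S-\mathbb ES$, a linear function of $Z$. Under (1), each slice probability has the form $m=F(\bar S)$.

In case (U), $\Pi m=m$. In case (O), $\Pi m=\mathbb Em+\{F(\bar S)-F(-\bar S)\}/2$.

In case (E), the law of a centered element of $V$ is determined by its variance. Let $v\in V$ be orthogonal to $1$ and $S$. By the Cramér–Wold theorem, $(S,v)$ and $(S,-v)$ have the same law, so $\mathbb E[v\mid S]=0$. Hence Condition 1 holds and $\Pi m\in\operatorname{span}(1,f_1,\dots,f_d)$. ∎

### A.5 Proof of Theorem 2

By the density statement in A.4, $T$ maps $L^2(f)$ into $\operatorname{span}(1,f)$ for each $f\in\mathcal H$. Extend $T$ complex linearly.

Take centered orthonormal $u_1,\dots,u_N\in\operatorname{span}(1,e_1,e_2,\dots)$ with $N\ge p+2$, and write $u=(u_1,\dots,u_N)$. Define finite signed measures on $\mathbb R^N$ by
$$\nu_j(B)=\mathbb E[(T^*u_j)\,1\{u\in B\}].$$
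Their Fourier transforms satisfy
$$\hat\nu_j(\omega)=\mathbb E[u_j\,Te^{i\omega^\top u}]=c(\omega)\,\omega_j,$$
where $c(\omega)$ does not depend on $j$. Hence $\partial_i\nu_j=\partial_j\nu_i$ as distributions. So $\nu=(\nu_1,\dots,\nu_N)$ is the gradient of a distribution. A distribution whose gradient is a finite measure is a function of locally bounded variation.

The gradient of such a function gives no mass to sets of zero $(N-1)$-dimensional Hausdorff measure [1, Lemma 3.76]. But $\nu$ is carried by $u(\mathcal X)$. This is a locally Lipschitz image of a subset of $\mathbb R^p$ with $p\le N-2$, so it is such a set. Therefore $\nu=0$, and $Te^{i\omega^\top u}$ is constant for all $\omega$.

Up to a constant, every finite combination of the $e_n$ has the form $\omega^\top u$ for some such $u$. By density, $Te^{if}$ is constant for all $f\in\mathcal H$. These exponentials have dense span in $L^2(Z)$. ∎

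### A.6 Proofs of the Corollaries

*Proof of Corollary 1.* For part 1, Remark 5 excludes (E). In cases (U) and (O), $V$ is infinite-dimensional. For the polynomial kernel, $\dim V=\binom{p+j}{j}\ge p+3$.

For part 2, let $\Lambda$ be the spectral measure of $\kappa$. For $\omega\in\operatorname{supp}\Lambda$, the real and imaginary parts of $e^{i\omega^\top x}$ lie in $V$. This is because their $\Lambda$-averages over shrinking balls around $\omega$ lie in $\mathcal H$ and converge boundedly. The support contains a nonzero point, so $\dim V\ge3$ and Remark 1 applies.

Suppose (E) or (O) holds. Then every sequence in $V$ is jointly symmetric about its mean. For nonzero $\omega\in\operatorname{supp}\Lambda$, $e^{i\omega^\top x}$ has a diffuse law on the unit circle. Two distinct circles meet in at most two points, so its center of symmetry is zero.

Take $(\omega_n)$ dense in $\operatorname{supp}\Lambda\setminus\{0\}$. The sequence $(e^{i\omega_n^\top x})_n$ has the same law as its negative, and its range is $\sigma$-compact. So there are points $z,z'$ with $e^{i\omega_n^\top(z-z')}=-1$ for all $n$. Then $z\ne z'$ and $\kappa(2(z-z'))=\kappa(0)$, a contradiction.

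Thus unbiasedness is equivalent to (U). The map $\phi$ is continuous and injective, so (U) means $V=L^2$.

For part 3, the additive Gaussian kernel satisfies the hypotheses of part 2. On a box in $\mathcal X$, every element of $V$ satisfies almost everywhere the identity
$$v(a,b,z)-v(a',b,z)-v(a,b',z)+v(a',b',z)=0,$$
where $z$ collects the remaining coordinates. This follows by passing to almost everywhere convergent subsequences. The function $1\{x_1>c_1,x_2>c_2\}$ violates the identity for suitable $c_1,c_2$, so $V\ne L^2$. ∎

*Proof of Corollary 2.* Write $\bar f=f-\mathbb Ef$. For $g\in\mathcal H$ and $j\ge0$, define
$$\mathfrak p_{g,j}(f)=\mathbb E[\bar g\bar f^{\,j}]\,\mathbb E[\bar f^{\,2}]-\mathbb E[\bar g\bar f]\,\mathbb E[\bar f^{\,j+1}].$$
These are continuous homogeneous polynomials on $\mathcal H$, because $k$ is bounded. Since $f$ is bounded, they all vanish at $f$ exactly when Condition 1 holds for $S=f$. By Corollary 1 and Theorem 1, some $\mathfrak p_{g,j}$ is not identically zero. Fix $x_0\in\mathcal X$ and put
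$$\mathfrak p(f)=\mathfrak p_{g,j}(f)\,\partial_1f(x_0)\,\partial_2f(x_0).$$

Let $\mathfrak p(f)\ne0$. Then $f=\sum_l\varphi_l(x_l)$ with analytic summands, and $\varphi_1,\varphi_2$ are nonconstant. We first show that any $v=h(f)\in V$ is affine in $f$.

Convergence in $L^2(P)$ implies local convergence in $L^1(dx)$, so $\partial_1\partial_2v=0$ as a distribution. Near a point where $\varphi_1'\varphi_2'\ne0$, use $\varphi_1$ and $\varphi_2$ as coordinates. The equation becomes $h''=0$ near the corresponding value of $f$.

Every interior value of $f(\mathcal X)$ is attained at such a point. Indeed, its level set separates $\mathcal X$ and so has positive $(p-1)$-dimensional Hausdorff measure. It meets each of the countably many hyperplanes on which $\varphi_1'\varphi_2'=0$ in a null set for that measure. Hence $h$ is affine.

Now suppose KSIR is unbiased at a set of cut points with an accumulation point. The $L^2$-valued function
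$$q\mapsto\Pi\Phi(q-f)-\mathbb E[\Pi\Phi(q-f)\mid f]$$
is analytic, so it vanishes identically. As in A.4, $\mathbb E[g\mid f]\in V$. By the above it is affine in $f$, so $\mathfrak p_{g,j}(f)=0$, a contradiction.

Finally, the zero set of a nonzero continuous polynomial is closed and has empty interior. A Gaussian measure with full support has a Cameron–Martin direction at which $\mathfrak p\ne0$. Since $\mathfrak p$ is homogeneous, every line in this direction meets the zero set in finitely many points. So the zero set is null. ∎
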